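# Robust Principal Component Pursuit via Safeguarded Alternating Minimization: Global Convergence up to the Sharp Transversality Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hintermüller and Wu proved that an inexact alternating minimization scheme for robust principal component pursuit (RPCP) converges q-linearly near a nondegenerate stationary point. In this work, their local transversality condition is replaced by a bound on an index ϑ, which depends only on the number of outliers per row and column and on the zero patterns of vectors in the column and row spaces of the low-rank component. For exactly decomposable data with ϑ < 1/4, a safeguarded alternating scheme converges to the true decomposition from every initial guess, linearly from the first iteration and q-quadratically in the limit. The constant 1/4 is optimal for any method, and no incoherence is assumed. For ϑ < 1/256, the semidefinite safeguard can be replaced by a diagonal reweighting, and plain thresholding steps then converge globally at rate 1/2.

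**Keywords:** Matrix decomposition, low-rank matrix, sparse matrix, alternating minimization, transversality, global convergence.

**AMS subject classification:** 15A83, 65K10, 90C22, 90C26.

## 1 Introduction

Many data matrices consist of a low-dimensional pattern and a small number of grossly wrong entries. *Robust principal component pursuit* [5, 6] seeks to separate the two, that is, to recover a matrix $A^*$ of rank $r$ and a sparse matrix $B^*$ from their sum $Z$.

Hintermüller and Wu [11] treat this problem by alternating minimization under rank and cardinality constraints. Their main result [11, Theorem 3.11] assumes that an iterate is sufficiently close to a stationary point with positive definite Riemannian Hessian. It asserts q-linear convergence at a rate $\kappa_p<1$, the cosine of the angle between the two tangent spaces. Their global result [11, Theorem 3.2] gives stationarity of limit points, but not recovery of $(A^*,B^*)$. The recent convergence theory of $\ell_0$ alternating minimization in [13] is of the same kind.

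The global recovery theorems for arbitrarily placed outliers rest on *incoherence*: the orthogonal projectors onto the column and row spaces of $A^*\in\mathbb R^{m\times n}$ must have diagonal entries at most $\mu r/m$ and $\mu r/n$. If a fraction $\alpha$ of each row and column is corrupted, convex relaxation succeeds when $\alpha\mu r$ is below a small constant [6, 12]. The alternating projections of [14] succeed when $\alpha\mu r\le1/512$, and the faster methods in [4, 20] need more. These conditions become void when a few rows dominate $A^*$. Row and column weighting was proposed as a remedy in [17], where its use for RPCP is supported by experiments.

In this paper, we use a scale-invariant index ϑ in place of $\alpha\mu r$. It never exceeds $\alpha\mu r$, and it is at most $\alpha r$ whenever all $r\times r$ minors of $A^*$ are nonzero. Our main result, Theorem 3.5, gives global linear and local q-quadratic convergence to $(A^*,B^*)$ for $\vartheta<1/4$, without knowledge of the rank or the cardinality. At $\vartheta=1/4$ the decomposition may be nonunique. Thus the deterministic guarantees above are improved in two respects: $\mu$ is removed, and the constant becomes optimal. In particular, every rank-$r$ matrix outside a proper algebraic subset is recovered from any corruption with $\alpha<1/(4r)$.

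Our schemes differ from that of [11]. The global phase of Theorem 3.5 relies on a semidefinite program whose size is polynomial but large. We therefore also show, in Theorem 4.4, that for $\vartheta<1/256$ it suffices to perform one thresholding and one singular value decomposition (SVD) per iteration. Dense noise is treated only for this second scheme.

Section 2 introduces the index and the variational model. The safeguarded scheme is analyzed in section 3, and the reweighted scheme in section 4. Section 5 gives examples, and the Appendix addresses bit complexity.

## 2 Robust principal component pursuit

Fix integers $1\le a<m$ and $1\le b<n$. Let $\mathcal N$ be the set of $m\times n$ matrices with at most $a$ nonzero entries in each column and at most $b$ in each row. The data are
$$Z=A^*+B^*+N,\qquad \operatorname{rank}A^*=r\ge1,\qquad B^*\in\mathcal N,$$
where $N=0$ except in section 4. Put $\Omega=\operatorname{supp}B^*$.

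We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. Further, $D_x$ is the diagonal matrix with diagonal $x$, $\operatorname{Diag}X$ is the diagonal part of $X$, and $\mathbf 1$ is the all-ones vector.

The support of a subspace is the union of the supports of its elements. For a subspace $\mathcal U\neq\{0\}$, let
$$\beta(\mathcal U)=\max\Big\{\frac{\dim\mathcal S}{|\operatorname{supp}\mathcal S|}:\ \mathcal S\text{ a nonzero subspace of }\mathcal U\Big\}.$$
This number is determined by the generalized Hamming weights [18] of $\mathcal U$. A support-based substitute for coherence is also considered, for matrix completion, in [19]. We define the *transversality index*
$$\vartheta=\max\{a\,\beta(\operatorname{col}A^*),\ b\,\beta(\operatorname{row}A^*)\}.$$

The following lemma is a version of the scaling theorems of Barthe [3] and Forster [9]; see also [7, 10]. We prove it in the quantitative form needed later.

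**Lemma 2.1.** *Let the columns of $U\in\mathbb R^{m\times r}$ be a basis of $\mathcal U$, and let $\Delta$ be the least modulus of a nonzero $r\times r$ minor of $U$. For a positive vector $p$, let $\Pi_p$ be the orthogonal projector onto $D_p^{-1}\mathcal U$. Then:*

*i. $\beta(\mathcal U)\le\max_i(\Pi_p)_{ii}$ for every $p$.*

*ii. For every $\beta'>\beta(\mathcal U)$ there is $p\ge\mathbf 1$ with*
$$\max_i(\Pi_p)_{ii}\le\beta',\qquad \sum_i\log p_i^2\le\frac{\log(\det(U^\top U)/\Delta^2)}{\beta'-\beta(\mathcal U)}.$$

*Proof.* The projector onto $D_p^{-1}\mathcal S$ is dominated by $\Pi_p$, and its diagonal vanishes outside $\operatorname{supp}\mathcal S$. Taking its trace gives (i).

For (ii), write $\beta=\beta(\mathcal U)$ and $p_i=e^{s_i/2}$, and consider on $\{s\ge0\}$ the function
$$\phi(s)=\log\det(U^\top D_p^{-2}U)+\beta'\sum_is_i.$$
Scan the rows of $U$ in order of nondecreasing $s_i$, and greedily select a set $I$ of $r$ independent rows. For $u\ge0$, the number of $i\in I$ with $s_i>u$ is the dimension of $\{z\in\mathcal U:z_i=0\text{ whenever }s_i\le u\}$. It is therefore at most $\beta\,|\{i:s_i>u\}|$. Integration over $u$ yields $\sum_{i\in I}s_i\le\beta\sum_is_i$. By the Cauchy–Binet formula,
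$$\phi(s)\ge\log\Delta^2+(\beta'-\beta)\sum_is_i.$$
Hence $\phi$ has a minimizer, and $\phi(s)\le\phi(0)$ gives the second bound there. At the minimizer we also have $0\le\partial\phi/\partial s_i=\beta'-(\Pi_p)_{ii}$. □

We call $(p,q)$ *η-balancing* if $p,q\ge\mathbf 1$ and the projectors $\Pi,\Pi'$ onto the column and row spaces of $D_p^{-1}A^*D_q^{-1}$ satisfy
$$\Pi_{ii}\le\eta/a,\qquad\Pi'_{jj}\le\eta/b\qquad\text{for all }i,j.\tag{1}$$
Such a pair exists for every $\eta>\vartheta$. It remains balancing when $p$ or $q$ is multiplied by a scalar larger than one. Balancing pairs are used only in the analysis.

**Lemma 2.2.** *Let $a\le\alpha m$ and $b\le\alpha n$. If $A^*$ is incoherent with parameter $\mu$, then $\vartheta\le\alpha\mu r$. If all $r\times r$ minors of $A^*$ are nonzero, then $\vartheta\le\alpha r$.*

*Proof.* The first claim is Lemma 2.1(i) with $p=\mathbf 1$. In the second case, any $r$ rows of a basis of $\operatorname{col}A^*$ are independent. A subspace of dimension $l\ge1$ thus vanishes on at most $r-l$ coordinates, and $l/(m-r+l)\le r/m$. The row space is treated alike. □

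In place of the rank constraint we use the convex set
$$\mathcal K=\{(w,K):\ w\in\mathbb R^n,\ w\ge\mathbf 1,\ \ 0\preceq K\preceq D_w,\ \ K_{jj}\le w_j/(4b)\text{ for all }j\}$$
and consider the problem
$$\text{minimize}\quad f(B,w,K)=\operatorname{tr}\big((Z-B)(D_w-K)(Z-B)^\top\big)\quad\text{over }\mathcal N\times\mathcal K.\tag{2}$$
If $w=\mathbf 1$ and $K$ is a projector, then $f$ is the minimum of $\|A+B-Z\|^2$ over all $A$ with rows in the range of $K$. Thus (2) is a variable-metric form of the least-squares model in [11].

Let $\mathcal T(A)=\{W:(I-P)W(I-Q)=0\}$ denote the tangent space of the fixed-rank manifold at $A$, where $P,Q$ project onto the column and row spaces of $A$.

**Lemma 2.3.**

*i. If $\vartheta<1/2$, then $\mathcal T(A^*)\cap\mathcal N=\{0\}$.*

*ii. If $\vartheta<1/4$, there is $(w^*,K^*)\in\mathcal K$ with $f(B,w^*,K^*)\le\|w^*\|_\infty\|B-B^*\|^2$ for all $B$.*

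*Proof.* For (i), take an η-balancing pair with $\eta<1/2$. An element of the intersection is mapped by the scaling to some $W\in\mathcal N$ with $(I-\Pi)W(I-\Pi')=0$. Each column $z$ of $W$ satisfies $\|\Pi z\|\le\sum_i|z_i|\,\|\Pi e_i\|\le\sqrt\eta\,\|z\|$, and likewise for the rows. Hence
$$\|W\|^2=\|\Pi W\|^2+\|(I-\Pi)W\Pi'\|^2\le2\eta\|W\|^2,$$
so that $W=0$.

For (ii), take a $1/4$-balancing pair and set $w^*_j=\|q\|_\infty^2/q_j^2$ and $K^*=D_{w^*}^{1/2}\Pi'D_{w^*}^{1/2}$. Then $(w^*,K^*)\in\mathcal K$ and $A^*(D_{w^*}-K^*)=0$. Therefore $Z-B$ may be replaced by $B^*-B$ in $f$, and the bound follows. □

Part (i) contains the tangent space transversality of [11, Lemma 3.10]. That condition alone cannot imply global recovery, as section 5.1 shows.

## 3 Alternating minimization with a convex safeguard

In this section, we first construct a convex relaxation of (2) whose objective bounds the distance to $B^*$. This objective then serves as the merit function of an alternating scheme.

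### 3.1 The scheme and a global error bound

The variables of the relaxation are collected in $\xi$. They are a vector $w\in\mathbb R^n$, a matrix $C\in\mathbb R^{m\times n}$ with columns $c_j$, symmetric $m\times m$ matrices $T,S_1,\dots,S_n$, symmetric $n\times n$ matrices $K,M_1,\dots,M_m$, and $n\times n$ matrices $L_1,\dots,L_m$. Put $J=[L_1\mathbf 1,\dots,L_m\mathbf 1]$. Let $\mathcal L$ be the set of all $\xi$ such that, for all $i$ and $j$,
$$w_j\ge1,\qquad\begin{bmatrix}w_j&c_j^\top\\c_j&S_j\end{bmatrix}\succeq0,\qquad S_j\preceq a\operatorname{Diag}S_j,\tag{3}$$
$$T_{ii}=\mathbf 1^\top M_i\mathbf 1,\qquad\begin{bmatrix}K&L_i\\L_i^\top&M_i\end{bmatrix}\succeq0,\qquad M_i\preceq b\operatorname{Diag}M_i,\tag{4}$$
$$4b\begin{bmatrix}K_{jj}&(L_i)_{jj}\\(L_i)_{jj}&(M_i)_{jj}\end{bmatrix}\preceq\begin{bmatrix}w_j&C_{ij}\\C_{ij}&(S_j)_{ii}\end{bmatrix},\tag{5}$$
$$0\preceq H:=\begin{bmatrix}K&J\\J^\top&T\end{bmatrix}\preceq\Gamma:=\begin{bmatrix}D_w&C^\top\\C&\sum_jS_j\end{bmatrix}.\tag{6}$$
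Define
$$F(\xi)=\operatorname{tr}\big([Z,-I](\Gamma-H)[Z,-I]^\top\big),\qquad B(\xi)=CD_w^{-1}.$$
The function $F$ is linear, and it is nonnegative on $\mathcal L$. Its minimization over $\mathcal L$ is a semidefinite program in $O(mn(m+n))$ variables. Turning a uniqueness proof into a moment relaxation in this way is the general idea of the sum-of-squares method; see [2].

The *lift* of $(B,w,K)\in\mathcal N\times\mathcal K$ is given by
$$C=BD_w,\quad S_j=w_j(Be_j)(Be_j)^\top,\quad L_i=KD_{B^\top e_i},\quad M_i=D_{B^\top e_i}KD_{B^\top e_i},\quad T=BKB^\top.$$
To see that it lies in $\mathcal L$, note that for $X\succeq0$ and a vector $z$ with at most $d$ nonzero entries,
$$z^\top Xz\le\Big(\sum_i|z_i|\sqrt{X_{ii}}\Big)^2\le d\,z^\top(\operatorname{Diag}X)z.\tag{7}$$
Since $S_j$ and $M_i$ have at most $a$ and $b$ nonzero rows, this gives the last inequalities in (3) and (4). Condition (5) follows from $4bK_{jj}\le w_j$. Condition (6) follows from $H=[I,B^\top]^\top K[I,B^\top]$ and $\Gamma=[I,B^\top]^\top D_w[I,B^\top]$. The remaining conditions are immediate. At the lift, $B(\xi)=B$ and $F(\xi)=f(B,w,K)$.

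**Algorithm 3.1** (Safeguarded alternating minimization).

Choose any $\xi^0\in\mathcal L$, for instance the lift of $(B^0,\mathbf 1,0)$ with $B^0\in\mathcal N$. For $k=0,1,\dots$:

1. Put $B^k=B(\xi^k)$ and $F_k=F(\xi^k)$. If $F_k=0$, return $(Z-B^k,B^k)$.
2. Obtain $A^k$ from $Z-B^k$ by deleting all singular values that are at most $F_k^{1/4}$. Let $P_k,Q_k$ project onto its column and row spaces.
3. Let $\hat B$ minimize $\|(I-P_k)(Z-B)(I-Q_k)\|$ over all $B$ supported in $\Omega_k=\{(i,j):|B^k_{ij}|>F_k^{1/4}\}$.
4. If $\hat B\in\mathcal N$, find $(w,K)\in\mathcal K$ with $f(\hat B,w,K)\le\inf_{\mathcal K}f(\hat B,\cdot,\cdot)+F_k^2$. If moreover $f(\hat B,w,K)\le F_k/2$, accept the lift of $(\hat B,w,K)$ as $\xi^{k+1}$.
5. (Safeguard) If nothing was accepted, minimize $F$ over $\mathcal L$ inexactly, stopping at any $\xi^{k+1}\in\mathcal L$ with $F(\xi^{k+1})\le F_k/2$.

**Lemma 3.2.** *Let $X\succeq0$. Suppose that deleting at most $d$ indices leaves a principal submatrix $X'$ with $X'\preceq d\operatorname{Diag}X'$. Then $X\preceq2d\operatorname{Diag}X$.*

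*Proof.* Split $z=z_1+z_2$ into its parts on the deleted and the remaining indices. Then $z^\top Xz\le2z_1^\top Xz_1+2z_2^\top Xz_2$. Apply (7) to the first term and the hypothesis to the second. □

**Theorem 3.3.** *Let $(p,q)$ be η-balancing with $\eta<1/4$. Then every $\xi\in\mathcal L$ satisfies*
$$\|B(\xi)-B^*\|^2\le\frac{2\|p\|_\infty^2}{1-4\eta}\,F(\xi).$$

*Proof.* Put $D=D_p^{-1}$ and
$$X=[B^*,-I]\,\Gamma\,[B^*,-I]^\top,\qquad Y=[B^*,-I]\,H\,[B^*,-I]^\top.$$
Both matrices are positive semidefinite by (6). We have $\Gamma-H\succeq0$, $\|(I-\Pi)D\|_2\le1$, and $(I-\Pi)DZ=(I-\Pi)DB^*$. Therefore
$$F(\xi)\ge\operatorname{tr}\big((I-\Pi)D(X-Y)D\big)\ge\operatorname{tr}(DXD)-\operatorname{tr}(\Pi DXD)-\operatorname{tr}(DYD).\tag{8}$$

We first estimate the middle term, column by column. Write $X=\sum_jX_j$ with
$$X_j=[B^*e_j,-I]\begin{bmatrix}w_j&c_j^\top\\c_j&S_j\end{bmatrix}[B^*e_j,-I]^\top\succeq0.$$
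After deletion of the at most $a$ indices in the support of $B^*e_j$, the matrices $X_j$ and $S_j$ coincide. By (3) and Lemma 3.2, $X_j\preceq2a\operatorname{Diag}X_j$. Summing over $j$ and using (1), we obtain
$$\operatorname{tr}(\Pi DXD)\le2a\sum_i\Pi_{ii}X_{ii}/p_i^2\le2\eta\operatorname{tr}(DXD).\tag{9}$$

We next estimate the last term, row by row. Let $\Lambda_i$ be the diagonal matrix formed from row $i$ of $B^*$, and put
$$Y_i=[\Lambda_i,-I]\begin{bmatrix}K&L_i\\L_i^\top&M_i\end{bmatrix}[\Lambda_i,-I]^\top\succeq0.$$
The identities $Je_i=L_i\mathbf 1$ and $T_{ii}=\mathbf 1^\top M_i\mathbf 1$ show that $e_i^\top Ye_i=\mathbf 1^\top Y_i\mathbf 1$. After deletion of at most $b$ indices, $Y_i$ and $M_i$ coincide. Hence $Y_i\preceq2b\operatorname{Diag}Y_i$ by (4) and Lemma 3.2. Testing (5) with the vector $(B^*_{ij},-1)$ gives $4b(Y_i)_{jj}\le(X_j)_{ii}$. Consequently,
$$e_i^\top Ye_i\le2b\sum_j(Y_i)_{jj}\le\tfrac12e_i^\top Xe_i,\qquad\text{so that}\qquad\operatorname{tr}(DYD)\le\tfrac12\operatorname{tr}(DXD).\tag{10}$$

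By (8)–(10), $F(\xi)\ge(\frac12-2\eta)\operatorname{tr}(DXD)$. Finally, (3) implies $(S_j)_{ii}\ge C_{ij}^2/w_j$, and so
$$(X_j)_{ii}\ge w_j\big(B^*_{ij}-C_{ij}/w_j\big)^2\ge\big(B^*_{ij}-B(\xi)_{ij}\big)^2.$$
Thus $\operatorname{tr}(DXD)\ge\|B(\xi)-B^*\|^2/\|p\|_\infty^2$, which completes the proof. □

### 3.2 The sparse subproblem

Step 3 minimizes the distance from $Z-B$ to the tangent space at $A^k$, rather than to $A^k$ itself. This is a Gauss–Newton step of the kind used by Schost and Spaenlehauer [15] for structured low-rank approximation. Its local analysis is standard.

**Lemma 3.4.** *Let $\vartheta<1/2$. There are $\delta,c>0$ with the following property. Suppose that $A$ has rank $r$, that $P,Q$ project onto its column and row spaces, and that $\|A-A^*\|\le\delta$. Then every minimizer $\hat B$ of $\|(I-P)(Z-B)(I-Q)\|$ over matrices supported in $\Omega$ satisfies $\|\hat B-B^*\|\le c\|A-A^*\|^2$.*

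*Proof.* Write $\mathcal R(W)=(I-P)W(I-Q)$. The projectors depend continuously on $A$ within the rank-$r$ manifold. By Lemma 2.3(i), there are thus $\delta,c_0>0$ such that $\|\mathcal R(W)\|\ge c_0\|W\|$ for all admissible $A$ and all $W$ supported in $\Omega$.

Comparison of $\hat B$ with $B^*$ gives $\|\mathcal R(A^*+B^*-\hat B)\|\le\|\mathcal R(A^*)\|$. Hence $c_0\|\hat B-B^*\|\le2\|\mathcal R(A^*)\|$. With the pseudoinverse $(A^*)^\dagger$, we have
$$\mathcal R(A^*)=(I-P)(A^*-A)(A^*)^\dagger(A^*-A)(I-Q),$$
whose norm is at most $\|A-A^*\|^2/\sigma_r(A^*)$. □

### 3.3 Global linear and local quadratic convergence

We can now prove the main result.

**Theorem 3.5.** *Let $Z=A^*+B^*$ with $B^*\in\mathcal N$ and $\vartheta<1/4$. Fix $\eta\in(\vartheta,1/4)$ and an η-balancing pair $(p,q)$. For every $\xi^0\in\mathcal L$, Algorithm 3.1 is well defined. Either it returns $(A^*,B^*)$ after finitely many iterations, or the following statements hold.*

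*i. For all $k\ge0$,*
$$\|B^k-B^*\|^2\le\frac{2\|p\|_\infty^2F_0}{1-4\eta}\,2^{-k},\qquad\|A^k-A^*\|_2\le\|B^k-B^*\|+(2^{-k}F_0)^{1/4}.$$

*ii. For all sufficiently large $k$, we have $\operatorname{rank}A^k=r$ and $\operatorname{supp}B^k=\Omega$, and the safeguard is not invoked.*

*iii. There is $c'>0$ such that, for all sufficiently large $k$,*
$$\|A^{k+1}-A^*\|\le c'\|A^k-A^*\|^2,\qquad\|B^{k+1}-B^*\|\le c'\|B^k-B^*\|^2.$$

*Proof.* By Lemma 2.3(ii), $F$ vanishes at the lift of $(B^*,w^*,K^*)$. Hence step 5 can always be carried out. If $F_k=0$, then $B^k=B^*$ by Theorem 3.3.

Suppose that the algorithm does not stop. Then $F_k\le2^{-k}F_0$, and (i) follows from Theorem 3.3 and step 2.

Put $\epsilon_k=\|B^k-B^*\|$, so that $\epsilon_k=O(F_k^{1/2})$. The singular values of $Z-B^k$ differ from those of $A^*$ by at most $\epsilon_k$. The same holds for the entries of $B^k$ and $B^*$. For large $k$ we have $\epsilon_k<F_k^{1/4}$, while $F_k^{1/4}+\epsilon_k$ is smaller than $\sigma_r(A^*)$ and than every nonzero $|B^*_{ij}|$. It follows that $\Omega_k=\Omega$ and that $A^k$ has rank $r$. As a best rank-$r$ approximation of $Z-B^k$, it satisfies
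$$\|A^k-A^*\|\le2\epsilon_k.\tag{11}$$

For such $k$ we have $\hat B\in\mathcal N$, and Lemma 3.4 eventually gives
$$\|\hat B-B^*\|\le c\|A^k-A^*\|^2\le4c\,\epsilon_k^2.\tag{12}$$
By Lemma 2.3(ii), the value found in step 4 is at most $16c^2\|w^*\|_\infty\epsilon_k^4+F_k^2=O(F_k^2)$. The trial step is therefore accepted for all large $k$, and $B^{k+1}=\hat B$. Since $B^k\to B^*$, this proves (ii). Statement (iii) follows from (11) and (12) with $c'=4c$. □

By Lemma 2.2, the theorem covers all incoherent instances with $\alpha\mu r<1/4$. It also covers all $A^*$ with nonzero $r\times r$ minors when $\alpha r<1/4$. The scaling $p$ affects the iteration bound in (i) only through $\log\|p\|_\infty$, which is polynomially bounded for integer data; see the Appendix.

## 4 Alternating minimization with reweighting

For smaller ϑ, semidefinite programming can be avoided. We now allow noise $N$. Put $\zeta=1/(32\sqrt{ab})$. The scheme below minimizes
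$$t^{-2}\big\|D_x^{-1}(A+B-Z)D_y^{-1}\big\|^2+\operatorname{rank}A+\zeta^2\|B\|_0$$
exactly in $B$ and in $A$, where $\|B\|_0$ counts nonzero entries. Between these steps it decreases $t$ and increases the weights $x,y$.

Decreasing thresholds and entrywise error control come from [14]. The weight update is related to the iterations in [7, 16, 17]. The difficulty here is that the weights must be learned from corrupted data.

**Algorithm 4.1** (Reweighted alternating minimization).

Choose any $A^0\in\mathbb R^{m\times n}$ and $t_0>0$. Put $x^0=\mathbf 1$, $y^0=\mathbf 1$, and $t_k=2^{-k}t_0$. For $k=0,1,\dots$:

1. Put $R=Z-A^k$. Let $\hat x_i$ be the maximum of $x^k_i$ and the $(b+1)$st largest of the numbers $|R_{ij}|/(\zeta t_ky^k_j)$, $1\le j\le n$. Let $\hat y_j$ be the maximum of $y^k_j$ and the $(a+1)$st largest of the numbers $|R_{ij}|/(\zeta t_kx^k_i)$, $1\le i\le m$.
2. Set $B^{k+1}_{ij}=R_{ij}$ if $|R_{ij}|>\zeta t_k\hat x_i\hat y_j$, and $B^{k+1}_{ij}=0$ otherwise.
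3. Compute the SVD $Y:=t_k^{-1}D_{\hat x}^{-1}(Z-B^{k+1})D_{\hat y}^{-1}=\sum_l\sigma_lu_lv_l^\top$. With $Q=\sum_{\sigma_l>1}v_lv_l^\top$, set $A^{k+1}=t_kD_{\hat x}YQD_{\hat y}$.
4. With $h_i^2=\sum_l\min(\sigma_l,1)^2(u_l)_i^2$ and $g_j^2=\sum_l\min(\sigma_l,1)^2(v_l)_j^2$, set
$$x_i^{k+1}=\hat x_i\max(1,7\sqrt a\,h_i),\qquad y_j^{k+1}=\hat y_j\max(1,7\sqrt b\,g_j).$$

We measure the noise by
$$\nu=\max\big\{\|N\|_2,\ \sqrt a\max_i\|N^\top e_i\|,\ \sqrt b\max_j\|Ne_j\|,\ \sqrt{ab}\,\|N\|_\infty\big\}.$$
Let $(p,q)$ be $1/256$-balancing, and put $E^k=A^k-A^*-N$. The computed weights alone need not give a valid error bound. Our invariant therefore uses computed weights on one side and balancing weights on the other:
$$x^k\le p,\qquad y^k\le q,\qquad|E^k_{ij}|\le\zeta t_k\min(p_iy^k_j,\ x^k_iq_j)\quad\text{for all }i,j.\tag{13}$$

### 4.1 The sparse subproblem

**Lemma 4.2.** *Assume (13). Then $\hat x\le p$, $\hat y\le q$, and $B^{k+1}\in\mathcal N$. With $m_{ij}=\zeta t_k\min(p_i\hat y_j,\hat x_iq_j)$, the matrix $W=B^*-B^{k+1}$ satisfies $|W_{ij}|\le m_{ij}$ on $\operatorname{supp}B^{k+1}$ and $|W_{ij}|\le2m_{ij}$ on the rest of $\Omega$. It vanishes elsewhere.*

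*Proof.* We have $R=B^*-E^k$. In row $i$, all but at most $b$ entries therefore satisfy $|R_{ij}|\le\zeta t_kp_iy^k_j$, which gives $\hat x_i\le p_i$. By the definition of $\hat x_i$, at most $b$ entries of this row exceed $\zeta t_k\hat x_iy^k_j$ in modulus. Since $\hat y\ge y^k$, row $i$ of $B^{k+1}$ has at most $b$ nonzero entries. The columns are treated in the same way.

On $\operatorname{supp}B^{k+1}$ we have $W=E^k$. Elsewhere, $W=R+E^k$ and $|R_{ij}|\le\zeta t_k\hat x_i\hat y_j\le m_{ij}$. □

### 4.2 The low-rank subproblem

**Lemma 4.3.** *If (13) holds at iteration $k$ and $t_k\ge3200\,\nu$, then it holds at iteration $k+1$.*

*Proof.* For a matrix $M$, write $\tilde M=t_k^{-1}D_p^{-1}MD_{\hat y}^{-1}$. Put $D=D_{\hat x}D_p^{-1}\preceq I$ and $V=\tilde W+\tilde N$. Then
$$DY=\tilde A^*+V,\qquad\Pi\tilde A^*=\tilde A^*,\qquad\|\Pi e_i\|\le\frac1{16\sqrt a}.$$
By Lemma 4.2, the rows of $\tilde W$ have Euclidean norm at most $\sqrt{5b}\,\zeta$. Its absolute row and column sums are at most $3b\zeta$ and $3a\zeta$, so $\|\tilde W\|_2\le3/32$. Since $p,\hat y\ge\mathbf 1$, each of the four quantities defining $\nu$ is at most $1/3200$ for $\tilde N$. It follows that
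$$\sqrt a\,\|V^\top(I-\Pi)e_i\|\le\frac{\sqrt5}{32}+\frac1{3200}+\frac1{16}\Big(\frac3{32}+\frac1{3200}\Big)<0.077.\tag{14}$$
Using $|\Pi_{il}|\le1/(256a)$ for $\tilde W$ and the Cauchy–Schwarz inequality for $\tilde N$, we also get
$$\|\Pi V\|_\infty\le\Big(\frac3{256}+\frac1{1600}\Big)\zeta.\tag{15}$$

We first bound the new weights. Let $\Phi$ multiply each $v_l$ by $1/\max(1,\sigma_l)$ and act as the identity on the orthogonal complement of these vectors. Then $\|\Phi\|_2\le1$, $\|\Phi Y^\top\|_2\le1$, and $h_i=\|\Phi Y^\top e_i\|$. Applying $\Phi$ to
$$D_{ii}Y^\top e_i=Y^\top D\Pi e_i+V^\top(I-\Pi)e_i$$
gives $\sqrt a\,D_{ii}h_i\le1/16+0.077<1/7$. Hence $x^{k+1}\le p$.

We now bound the error. Put $G=Y(I-Q)$, so that $g_j^2=\|Qe_j\|^2+\|Ge_j\|^2$. Splitting with $\Pi$ and $I-\Pi$, we find
$$\tilde E^{k+1}=DYQ-\tilde A^*-\tilde N=(I-\Pi)VQ-\Pi DG+\Pi V-\tilde N.$$
By (14) and $0.077^2+1/256<1/100$, the $(i,j)$ entry of the first two terms together has modulus at most
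$$\frac{0.077\|Qe_j\|+\|Ge_j\|/16}{\sqrt a}\le\frac{g_j}{10\sqrt a}\le\frac{32}{70}\,\zeta\,\frac{y^{k+1}_j}{\hat y_j}.$$
Now use (15), $\|\tilde N\|_\infty\le\zeta/100$, $y^{k+1}\ge\hat y$, and
$$\frac{32}{70}+\frac3{256}+\frac1{1600}+\frac1{100}<\frac12.$$
This yields $|E^{k+1}_{ij}|\le\zeta t_{k+1}p_iy_j^{k+1}$. The algorithm and the hypotheses are invariant under transposition. Hence also $y^{k+1}\le q$ and $|E^{k+1}_{ij}|\le\zeta t_{k+1}x_i^{k+1}q_j$. □

### 4.3 Convergence

**Theorem 4.4.** *Let $\vartheta<1/256$, and let $A^0$ and $t_0>0$ be arbitrary. Choose a $1/256$-balancing pair $(p,q)$ all of whose entries are at least $\|E^0\|_\infty/(\zeta t_0)$. Then Algorithm 4.1 has the following properties.*

*i. For every $k$ with $t_k\ge3200\,\nu$, we have $B^{k+1}\in\mathcal N$ and*
$$|(A^k-A^*-N)_{ij}|\le2^{-k}\zeta t_0p_iq_j,\qquad|(B^{k+1}-B^*)_{ij}|\le2^{1-k}\zeta t_0p_iq_j.$$

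*ii. If $N=0$, then $(A^k,B^k)\to(A^*,B^*)$, and $\operatorname{rank}A^k=r$ and $\operatorname{supp}B^k=\Omega$ for all large $k$. Moreover, the weights converge to limits $x^\infty,y^\infty$, and with $\mathcal S(M)=D_{x^\infty}^{-1}MD_{y^\infty}^{-1}$,*
$$\|\mathcal S(A^{k+1}-A^*)\|_\infty\le\big(\tfrac3{49}+o(1)\big)\|\mathcal S(A^k-A^*)\|_\infty.$$

*Proof.* The choice of $(p,q)$ gives (13) for $k=0$. Thus (i) follows from Lemmas 4.2 and 4.3.

Let $N=0$. The iterates converge by (i). The weights are nondecreasing and bounded, so they converge as well. Step 4 then forces $\limsup_k\sqrt a\,h_i\le1/7$ and $\limsup_k\sqrt b\,g_j\le1/7$. Since $t_kY\to\mathcal S(A^*)$, we have $\sigma_r(Y)\to\infty$. The leading $r$-dimensional singular subspaces of $Y$ converge to those of $\mathcal S(A^*)$, whose projectors consequently satisfy
$$\|\Pi_\infty e_i\|\le\frac1{7\sqrt a},\qquad\|\Pi'_\infty e_j\|\le\frac1{7\sqrt b}.\tag{16}$$

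We next identify the rank. Let $\Pi_k$ project onto $D_{\hat x}^{-1}\operatorname{col}A^*$. For large $k$, all of $\sqrt a\,h_i$, $\sqrt b\,g_j$ and $\sqrt a\,\|\Pi_ke_i\|$ are at most $1/6$. Put
$$\bar W=t_k^{-1}D_{\hat x}^{-1}(B^*-B^{k+1})D_{\hat y}^{-1},\qquad\omega=\sqrt a\max_i\|\bar W^\top e_i\|.$$
Each column of $\bar W$ has at most $2a$ nonzero entries, so the Cauchy–Schwarz inequality in each row gives $\|\bar W\|_2\le\sqrt2\,\omega$. Each row $z$ has at most $2b$ nonzero entries, so $\|Qz\|\le(\sqrt2/6)\|z\|$. With $G=Y(I-Q)$, we have $\|G\|_2\le1$, $\|G^\top e_i\|\le h_i$, and
$$\bar W=\bar WQ+\Pi_k\bar W(I-Q)+(I-\Pi_k)G.$$
Taking row norms yields $\omega\le(\sqrt2/3)\,\omega+1/3$. Thus $\sigma_{r+1}(Y)\le\|\bar W\|_2\le\sqrt2/(3-\sqrt2)<1$, and step 3 retains exactly $r$ singular values.

Finally, for large $k$ the support of $B^{k+1}$ contains $\Omega$. Then $Z-B^{k+1}=A^*+W^k$, where $W^k\in\mathcal N$ is the restriction of $E^k$ to that support. Near a matrix of rank $r$, best rank-$r$ approximation is smooth, and its derivative at points of the manifold is the tangent projection [1]. As the weights converge, we obtain
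$$\mathcal S(E^{k+1})=\Pi_\infty X+X\Pi'_\infty-\Pi_\infty X\Pi'_\infty+o(\|E^k\|),\qquad X=\mathcal S(W^k).$$
By (16), $X\in\mathcal N$ and $\|X\|_2\le\sqrt{ab}\,\|X\|_\infty$, each of the three terms has entries of modulus at most $\|X\|_\infty/49$. This proves the asserted rate. In particular $E^k=o(t_k)$, so step 2 eventually selects no entry outside $\Omega$. □

Neither of the rates $1/2$ and $3/49$ depends on $\kappa_p$, on the coherence, or on the condition number of $A^*$. We do not claim that the early iterates have rank at most $r$.

## 5 Examples

### 5.1 Sharpness of the threshold

Let $m=n=4d$ and $a=b=d$. Let $s$ have its first $2d$ entries equal to $1$ and the others equal to $-1$. The matrix $\mathbf 1\mathbf 1^\top-ss^\top$ is supported on two off-diagonal blocks of size $2d\times2d$. Divide each of these into four $d\times d$ blocks, and assign the two diagonal ones to $B'$ and the other two to $B''$. Then $B',B''\in\mathcal N$, and
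$$Z=\mathbf 1\mathbf 1^\top-B'=ss^\top+B''$$
has two decompositions with the same rank, the same cardinality, and $\vartheta=1/4$. Block diagonal copies give such an example in every rank. Hence no method can recover all instances with $\vartheta\le1/4$.

By Lemma 2.3(i), both decompositions satisfy the transversality condition of [11]. Any global recovery theorem must therefore strengthen that condition.

### 5.2 Comparison with unweighted methods

Let $m=n>512$ and $a=b=2$, and take
$$A^*=uu^\top,\qquad u=(1,\delta,\dots,\delta)^\top,\qquad B^*=e_1(e_1+e_2)^\top.$$
For every $\delta>0$ we have $\vartheta=2/n$, so Theorems 3.5 and 4.4 both apply. As $\delta\to0$, the coherence tends to its maximal value $n$. Moreover,
$$\kappa_p\ge\langle A^*,e_1e_1^\top\rangle/\|A^*\|\to1,$$
so the rate in [11, Theorem 3.11] degenerates.

For small $\delta$, the pair $(A^*,B^*)$ also fails to minimize the convex objective $\|A\|_*+\lambda\sum_{i,j}|B_{ij}|$ subject to $A+B=Z$, whatever $\lambda>0$ is chosen. Here $\|\cdot\|_*$ is the nuclear norm. Indeed, optimality would require a matrix $G$ with $\|G\|_2\le1$, $u^\top Gu=\|u\|^2$, and $G_{11}=G_{12}=\lambda$. The first two conditions force $G_{11}\to1$ as $\delta\to0$, whereas the first and third give $G_{11}\le1/\sqrt2$.

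## Appendix: Exact recovery in polynomial time

We use the following consequence of the ellipsoid method; see [8, Theorem 1.1]. Suppose that a rational feasible point of a rational semidefinite program is given. Suppose also that, within the affine space defined by the equality constraints, the feasible set contains a ball of known radius $\rho_1$ around this point and lies in one of known radius $\rho_2$. Then a rational feasible point within $\epsilon$ of the optimal value can be computed in time polynomial in the input size, $\log(\rho_2/\rho_1)$ and $\log(1/\epsilon)$.

**Theorem A.1.** *Let $N=0$ and $\vartheta<1/4$, and let $A^*,B^*$ have integer entries of modulus at most $2^\ell$. Then $(A^*,B^*)$ can be computed from $(Z,a,b,\ell)$ in time polynomial in $m$, $n$ and $\ell$.*

*Proof.* Put $d=\max(m,n)$. Since ϑ is a fraction with denominator at most $d$, we have $\vartheta\le1/4-1/(4d)$. Take $\eta=1/4-1/(8d)$. Apply Lemma 2.1 to bases consisting of columns and of rows of $A^*$. For these, $\Delta\ge1$ and $\det(U^\top U)\le(d4^\ell)^d$. We obtain an η-balancing pair with
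$$\|p\|_\infty^2,\ \|q\|_\infty^2\le\chi:=(d4^\ell)^{8d^3}.$$

Add the constraint $\operatorname{tr}\Gamma\le4n\chi(1+m4^\ell)$ to $\mathcal L$. By (3)–(6), it bounds all variables. It is satisfied by the lift of $(B^*,w^*,K^*)$ built from this $q$, so the optimal value remains zero.

Consider the point
$$w=2\cdot\mathbf 1,\quad C=0,\quad S_j=2I,\quad L_i=0,\quad K=M_i=\tfrac1{4b}I,\quad T=\tfrac n{4b}I.$$
It satisfies all inequalities with margin at least $1/(4b)$. Here, if $a=1$ or $b=1$, the last constraint in (3) or (4) is read as the equivalent linear condition that $S_j$ or $M_i$ be diagonal. Thus $\log(\rho_2/\rho_1)$ is polynomially bounded.

We can therefore compute $\xi\in\mathcal L$ with $F(\xi)\le1/(32d\chi)$ in polynomial time. Theorem 3.3 gives $\|B(\xi)-B^*\|^2\le1/8$, so rounding the entries of $B(\xi)$ yields $B^*$. □
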